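# The First Measurement Is Worth the Most: A Sharp Sensitivity Bound for Kriging with Low-Smoothness Matérn Covariances

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private auction for crowdsourced radio mapping needs a bound on how much one measurement can reduce the integrated Kriging variance. The DPS auction of Hu and Zhang derives this bound from submodularity, which Kriging does not have in general. This paper asks whether a late measurement can be worth more than the first one. For known-mean Kriging with a common noise level and a Matérn covariance of smoothness ν in dimension d, where ν + d/2 ≤ 2, we prove that no measurement is ever worth more than a single measurement in otherwise empty, unbounded space. For the exponential covariance with d ≤ 3, the bound improves by the unexplained fraction of the new measurement's variance. Both bounds are sharp and need no assumption on sensor positions. They fail by unbounded factors for other planar covariances and in growing dimension. We also show that DPS, as calibrated, has unbounded privacy loss under the exponential covariance with two dedicated sensors and noiseless measurements. For the planar exponential model, we give an auction with a differentially private price and a small additive loss in accuracy. It runs in polynomial time for fixed accuracy and noise parameters, given the covariance integrals.**

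## I. Introduction

A spectrum database administrator (DBA) can build a radio environment map (REM) by buying measurements from mobile workers and interpolating them by Kriging. The value f(W) of a set W of workers is the reduction in Kriging variance (K-var) that they produce over the service region. In the DPS auction of Hu and Zhang [1], the DBA selects workers greedily at each candidate price and then draws the price with the exponential mechanism [2].

The privacy of DPS rests on a sensitivity bound [1, Theorem 2]. Its proof uses the inequality

$$f(W\cup\{j\})-f(W)\le\varphi,\qquad \varphi=\max_i f(\{i\}), \tag{1}$$

which follows if f is submodular. However, variance reduction is not submodular in general [3]–[5]. Two measurements can complement each other, for example when their difference reveals a gradient.

Inequality (1) asks for much less than submodularity, and it raises a question about Kriging itself: *can a measurement taken after others be worth more than the very first one?* We answer it for a family that contains the exponential covariance, the standard model of radio shadowing [6]. Let φ₀ be the value of one isolated measurement over the whole space. Our contributions, all for known-mean Kriging with a common noise level, are as follows.

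- For Matérn covariances with ν + d/2 ≤ 2, every marginal value is at most φ₀, whatever the region and the other sensors (Theorem 1). In the plane this covers 0 < ν ≤ 1, including the exponential and Whittle models.
- For the exponential covariance with d ≤ 3, the marginal value is at most vφ₀, where v is the fraction of the new measurement's variance that the others leave unexplained. Moreover, a sensor's Kriging weight function has its largest L² norm when the sensor is alone.
- For the planar exponential model we design CKA, a cell-wise Kriging auction whose score has sensitivity at most φ₀. Against any single-price solution with k winners, it loses at most 5η(k+|S|)φ₀ + φ₀ ln|P|/ε in expectation (Theorems 2–4). Here S is the set of dedicated sensors, P is the price set, ε is the privacy budget, and η > 0 is a fixed parameter.
- We show that φ₀ cannot be replaced by the quantity φ in (1), and that DPS can have arbitrarily large privacy loss as a result (Theorem 5). Some restriction on the covariance and the dimension is also necessary (Theorem 6).

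## II. Preliminaries

This section fixes the Kriging model, the auction model, and the analytic facts that we use.

### A. Background on Kriging

Let Z be a Gaussian field on ℝᵈ with known mean, taken to be zero, and covariance ρ(x−y), where ρ(0) = 1. We write ‖·‖ for the norm of L²(ℝᵈ). The Matérn covariance of smoothness ν > 0 is ρ(x) = M_ν(|x|), where

$$M_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu K_\nu(r)$$

and K_ν is the modified Bessel function. Its Fourier transform is proportional to $(1+|\xi|^2)^{-\nu-d/2}$ [7]. The exponential covariance is $M_{1/2}(r)=e^{-r}$. Other variances and ranges follow by scaling.

Sensor i at location xᵢ reports Yᵢ = Z(xᵢ) + eᵢ, where the eᵢ are independent centered Gaussian errors of variance τ ≥ 0. If τ = 0, the locations are distinct. For a finite set T of sensors, the Kriging predictor at y is

$$\mathbb E[Z(y)\mid Y_T]=\sum_{i\in T}\omega_i^T(y)\,Y_i ,$$

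and its K-var is $\sigma^2_{y|T}=\operatorname{Var}(Z(y)\mid Y_T)$.

### B. System Model

The service region is a rectangle D ⊂ ℝ². It contains a set S of dedicated sensors and n workers, all at known locations. Worker i submits a bid bᵢ. The DBA has a budget B and a fixed finite set P of positive prices. A winner set W is *feasible at price p* if |W| ≤ ⌊B/p⌋ and bᵢ ≤ p for all i ∈ W. Every winner is paid p.

### C. The Objective Function

For measurable A ⊆ ℝᵈ, define

$$F_A(T)=\int_A\bigl(1-\sigma^2_{y|T}\bigr)\,dy,\qquad f(W)=F_D(S\cup W)-F_D(S).$$

This is the objective of [1, Eqs. (4)–(7)], with an integral in place of the sum over map locations and without the constant factor 1/|D|. Although [1] speaks of Ordinary Kriging, those equations are the known-mean formulas, and we follow the equations. An isolated measurement is worth

$$\varphi_0=F_{\mathbb R^d}(\{i\})=\frac{\|\rho\|^2}{1+\tau}.$$

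For the planar exponential covariance, ‖ρ‖² = π/2.

### D. Other Design Objectives

As in [1, Theorem 3], the protected output is the price. An auction is *ε-differentially private* if changing one bid multiplies the probability of each price by at most $e^\epsilon$. Locations and winner identities are not protected. We also require budget feasibility, individual rationality, and approximate truthfulness.

### E. Conditionally Negative Definite Functions

A symmetric matrix Ψ with zero diagonal is *conditionally negative definite* (CND) if cᵀΨc ≤ 0 whenever the entries of c sum to zero. A function ψ on ℝᵈ is CND if every matrix (ψ(xᵢ−xₗ)) is. Nonnegative mixtures of CND matrices are CND. If C is a correlation matrix and **1** is the all-ones vector, then **11**ᵀ − C is CND.

We write ∘ for the entrywise product. By Schur's theorem, it preserves positive semidefiniteness.

**Lemma 1.** *Let q be holomorphic for Re w > 0 and nonnegative on the positive axis, with a finite limit q(0) along that axis. If Im q ≥ 0 in the first quadrant, then q(|x|) − q(0) is CND on every ℝᵈ.*

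*Proof:* The function q(√z) is holomorphic off (−∞,0], nonnegative on (0,∞), and has nonnegative imaginary part in the upper half-plane. By [8, Theorem 6.2], such a function has the form

$$q(0)+\beta z+\int_{(0,\infty)} \frac{z}{z+t}\,\Lambda(dt)$$

with β ≥ 0 and a nonnegative measure Λ. The function |x|² is CND. So is |x|²/(|x|²+t), because t/(|x|²+t) is a mixture of Gaussian correlation functions. ■

## III. The CKA Design

We first outline CKA and specify it. We then prove the inequality that calibrates it.

### A. Overview

Suppose a score is the exact maximum of a set function over a family closed under deletion. Then one bid changes the score by at most the largest marginal value, however many winners there are.

To make exact maximization tractable, CKA cuts the region along random lines and Kriges each cell separately. This is a randomized form of the shifting technique [9]. We use Poisson lines because two points then share a cell with a probability that is exponential in their distance [10].

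### B. Detailed Design

Fix η ∈ (0,1) and let m = ⌈4(1+τ)/η³⌉.

First, independently of the bids, the DBA draws a stationary isotropic Poisson line process in which a segment of length r is crossed ηr times on average. Write x ∼ y if x and y lie in the same cell, so that

$$\Pr[x\sim y]=e^{-\eta|x-y|}. \tag{2}$$

For a set W of workers, let

$$g(W)=\sum_{\text{cells }Q}F_{D\cap Q}\bigl(\{i\in S\cup W:x_i\in Q\}\bigr).$$

Second, for each p ∈ P, the DBA finds a set W_p that maximizes g among the sets that are feasible at p and have at most m workers in each cell. Ties are broken by a rule that depends on the bids only through {i : bᵢ ≤ p}.

Finally, the DBA draws p with probability proportional to exp(ε g(W_p)/φ₀) and hires W_p. It builds the REM from all the measurements, without the cuts.

### C. Global Sensitivity

Fix a set T and a sensor j ∉ T. Let C be the correlation matrix of the measurements in T ∪ {j}, and write

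$$Y_j-\mathbb E[Y_j\mid Y_T]=\sum_i a_iY_i,\qquad v=\frac{\operatorname{Var}(Y_j\mid Y_T)}{\operatorname{Var}(Y_j)}.$$

This residual is orthogonal to Y_T. Hence

$$a_j=1,\qquad (Ca)_i=0\ \ (i\in T),\qquad a^{\mathsf T}Ca=v. \tag{3}$$

Its covariance with Z(y) is χ(y) = Σᵢ aᵢρ(y−xᵢ), and its variance is (1+τ)v. Therefore

$$\sigma^2_{y|T}-\sigma^2_{y|T\cup\{j\}}=\frac{\chi(y)^2}{(1+\tau)v},\qquad \omega_j^{T\cup\{j\}}(y)=\frac{\chi(y)}{(1+\tau)v}. \tag{4}$$

Define $R_{il}=(\rho*\rho)(x_i-x_l)/\|\rho\|^2$. Then ‖χ‖² = ‖ρ‖² aᵀRa, which gives

$$F_{\mathbb R^d}(T\cup\{j\})-F_{\mathbb R^d}(T)=\varphi_0\,\frac{a^{\mathsf T}Ra}{v},\qquad 
\bigl\|\omega_j^{T\cup\{j\}}\bigr\|^2=\frac{\|\rho\|^2}{(1+\tau)^2}\,\frac{a^{\mathsf T}Ra}{v^2}. \tag{5}$$

We must compare aᵀRa with aᵀCa. Both matrices have unit diagonal, so R ⪯ C is impossible unless R = C. The comparison has to use the orthogonality in (3). The next lemma does so. It is an infinitesimal form of the argument behind Oppenheim's determinant inequalities [11].

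**Lemma 2.** *Suppose that R = C ∘ (**11**ᵀ + Ψ), where Ψ is symmetric with zero diagonal.*

*(i) If Ψ is CND, then aᵀRa ≤ v.*

*(ii) If Ψ − (**11**ᵀ − C) is CND, then aᵀRa ≤ v².*

*Proof:* For a symmetric matrix H with zero diagonal, define

$$G[H]_{il}=H_{ij}+H_{lj}-H_{il}.$$

Row j and column j of G[H] vanish. Given a vector u, obtain c by subtracting **1**ᵀu from its j-th entry. Then c sums to zero and uᵀG[H]u = −cᵀHc. Thus G[H] ⪰ 0 whenever H is CND.

By (3) and Ψⱼⱼ = 0, every term of Σᵢ aᵢΨᵢⱼ(Ca)ᵢ is zero. Consequently

$$a^{\mathsf T}(C\circ G[\Psi])a=2\sum_i a_i\Psi_{ij}(Ca)_i-a^{\mathsf T}(C\circ\Psi)a=v-a^{\mathsf T}Ra. \tag{6}$$

If Ψ is CND, the left side is nonnegative by Schur's theorem. This proves (i).

For (ii), the case T = ∅ is trivial. Otherwise let G₀ = G[**11**ᵀ − C], so that G[Ψ] ⪰ G₀. The matrix G₀ is the covariance matrix of the variables (Yⱼ − Yᵢ)/√(1+τ). For u ∈ ℝᵀ, conditioning on Y_T gives

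$$\operatorname{Var}\Bigl(\sum_{i\in T}u_i(Y_j-Y_i)\Bigr)\ge\Bigl(\sum_{i\in T}u_i\Bigr)^2\operatorname{Var}(Y_j\mid Y_T).$$

Hence G[Ψ] ⪰ v**11**ᵀ on the indices in T. Applying Schur's theorem again,

$$a^{\mathsf T}(C\circ G[\Psi])a\ \ge\ v\sum_{i,l\in T}a_ia_lC_{il}=v(1-v),$$

because the last sum is the fraction of the variance of Yⱼ explained by Y_T. Now (6) gives aᵀRa ≤ v − v(1−v) = v². ■

It remains to study the quotient of ρ∗ρ by ρ. For ρ = M_ν, the Fourier transform shows that

$$(\rho*\rho)(x)=\|\rho\|^2M_\mu(|x|),\qquad \mu=2\nu+d/2. \tag{7}$$

The next lemma belongs to the classical theory of Bessel quotients [12]. We prove the form that we need.

**Lemma 3.** *If 0 < ν < μ ≤ ν + 2, then M_μ(|x|)/M_ν(|x|) − 1 is CND.*

*Proof:* For λ > 0, the function K_λ has no zeros with Re w ≥ 0 [13, §15.7]. Thus M_λ(w) is continuous and nonzero for λ ∈ [ν,μ] and w in the closed first quadrant, with M_λ(0) = 1. Choose its argument continuously in (λ,w), equal to zero for real w.

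Put q = M_μ/M_ν and θ = arg M_μ − arg M_ν. The function θ is harmonic in the open quadrant and continuous on its closure. It is bounded, because q(w) is asymptotic to a positive multiple of $w^{\mu-\nu}$, uniformly in the quadrant. It vanishes on the real axis.

For t > 0, the number M_λ(it) is a positive multiple of −𝖸_λ(t) − i𝖩_λ(t), where 𝖩 and 𝖸 are the Bessel functions of the first and second kind. The formulas of Nicholson and Watson [13, §13.73] state that

$$\mathsf J_\lambda^2+\mathsf Y_\lambda^2=\frac{8}{\pi^2}\int_0^\infty K_0(2t\sinh u)\cosh(2\lambda u)\,du,$$

$$\mathsf Y_\lambda\,\partial_\lambda \mathsf J_\lambda-\mathsf J_\lambda\,\partial_\lambda \mathsf Y_\lambda=\frac4\pi\int_0^\infty K_0(2t\sinh u)\,e^{-2\lambda u}\,du.$$

The derivative $\partial_\lambda\arg M_\lambda(it)$ is the second expression divided by the first. It lies in [0, π/2], since K₀ > 0 and $e^{-2\lambda u}\le\cosh(2\lambda u)$. Integrating over λ gives

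$$0\le\theta(it)\le(\mu-\nu)\pi/2\le\pi .$$

By the maximum principle for bounded harmonic functions, 0 ≤ θ ≤ π throughout the quadrant. So Im q ≥ 0 there, and Lemma 1 applies. ■

**Lemma 4.** *Let d ≤ 3 and $\psi(r)=e^rM_{1+d/2}(r)-1$. Then $\psi(|x|)-(1-e^{-|x|})$ is CND.*

*Proof:* Put μ = 1 + d/2 and s = μ − 1/2 ∈ [1,2]. Up to a constant factor, K_μ(r) equals $r^\mu\int_1^\infty e^{-rt}(t^2-1)^s\,dt$ [13, §6.15]. Substituting t = 1 + u/r and normalizing at r = 0 gives

$$1+\psi(r)=\mathbb E\,(1+2r/U)^s,$$

where U is a Gamma variable with shape 2s+1 and scale 1. Since 𝔼[1/U] = 1/(2s),

$$\psi(r)-(1-e^{-r})=\mathbb E\,q_1(2r/U)+q_2(r), \tag{8}$$

where $q_1(w)=(1+w)^s-1-sw$ and $q_2(w)=w-1+e^{-w}$. Both functions vanish at zero and are nonnegative on the positive axis.

Taylor's formula gives

$$q_1(w)=s(s-1)\int_0^1(1-t)\,w^2(1+tw)^{s-2}\,dt.$$

In the first quadrant, 0 ≤ arg(1+tw) ≤ arg w ≤ π/2. The argument of the integrand is 2 arg w − (2−s) arg(1+tw), which therefore lies in [0,π]. So Im q₁ ≥ 0.

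Also, $\operatorname{Im}q_2(x+iy)=y-e^{-x}\sin y\ge0$ for x, y ≥ 0. Lemma 1 applies to q₁ and q₂, and (8) is a mixture of CND functions. ■

We can now prove the main result.

**Theorem 1.** *Let ρ(x) = M_ν(|x|) on ℝᵈ, with ν > 0 and ν + d/2 ≤ 2. For every τ ≥ 0, finite set T, sensor j ∉ T, and measurable A ⊆ ℝᵈ,*

$$0\le F_A(T\cup\{j\})-F_A(T)\le\varphi_0. \tag{9}$$

*If ν = 1/2 and d ≤ 3, then moreover*

$$F_A(T\cup\{j\})-F_A(T)\le\frac{\operatorname{Var}(Y_j\mid Y_T)}{\operatorname{Var}(Y_j)}\,\varphi_0,\qquad \bigl\|\omega_j^{T\cup\{j\}}\bigr\|\le\frac{\|\rho\|}{1+\tau}. \tag{10}$$

*All three upper bounds are attained when T = ∅ and A = ℝᵈ.*

*Proof:* By (4), the decrease in K-var is nonnegative at every point. So it suffices to prove the upper bounds for A = ℝᵈ.

Define matrices ρᵢₗ = ρ(xᵢ−xₗ), ψᵢₗ = Rᵢₗ/ρᵢₗ − 1, and E = **11**ᵀ − I. The matrix E is CND. By (7) and Lemma 3, so is ψ. Off the diagonal, Cᵢₗ = ρᵢₗ/(1+τ). Hence R = C ∘ (**11**ᵀ + Ψ) with

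$$\Psi=(1+\tau)\psi+\tau E .$$

This matrix is CND, so Lemma 2(i) and (5) give (9).

Now let ν = 1/2 and put γᵢₗ = 1 − ρᵢₗ. Since **11**ᵀ − C = (γ + τE)/(1+τ), we have

$$\Psi-(\mathbf{11}^{\mathsf T}-C)=(1+\tau)(\psi-\gamma)+\Bigl(1+\tau-\frac1{1+\tau}\Bigr)\gamma+\frac{\tau^2}{1+\tau}E .$$

The first term is CND by Lemma 4, and the others are nonnegative multiples of CND matrices. Lemma 2(ii) and (5) give (10). If T = ∅, then v = aᵀRa = 1, which gives equality. ■

For ν + d/2 > 2, the quotient M_μ/M_ν grows faster than |x|², which a continuous CND function cannot do. So the hypothesis of Theorem 1 is the exact range of this argument. We do not know whether (9) holds for smoother Matérn fields in the plane.

## IV. Theoretical Analysis

In this section, d = 2 and $\rho(x)=e^{-|x|}$. We begin with privacy.

**Theorem 2.** *CKA is ε-differentially private, even if the random lines are published.*

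*Proof:* Fix the lines, and let b′ be obtained from b by raising the bid of worker j. At each price p, every set allowed under b′ is allowed under b. Conversely, W_p(b) ∖ {j} is allowed under b′. Deleting j affects one term of g, and (9) bounds the change by φ₀. Hence

$$g(W_p(b))-\varphi_0\le g(W_p(b'))\le g(W_p(b)).$$

Every sampling weight is thus multiplied by a factor in $[e^{-\epsilon},1]$, and so is the sum of the weights. Each probability changes by a factor in $[e^{-\epsilon},e^{\epsilon}]$. ■

Next we bound the loss in accuracy. The proof relies on the weight bound in (10).

**Theorem 3.** *Let W\* be feasible at some price in P, and let W be the set hired by CKA. Then*

$$\mathbb E f(W)\ge f(W^*)-5\eta\,(|W^*|+|S|)\,\varphi_0-\frac{\varphi_0\ln|P|}{\epsilon}.$$

*Proof:* Put T = S ∪ W\*. We bound three losses in turn.

*Cutting the region.* Fix y ∈ D. Write $\omega_i=\omega_i^T(y)$ and rᵢ = |y−xᵢ|, and let Σ be the covariance matrix of Y_T. The K-var reduction at y is

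$$\delta(y)=\sum_i\omega_ie^{-r_i}=\omega^{\mathsf T}\Sigma\omega .$$

Kriging within the cell of y is at least as accurate as the predictor $\sum_{x_i\sim y}\omega_iY_i$. Its K-var reduction is therefore at least

$$2\sum_{x_i\sim y}\omega_ie^{-r_i}-\sum_{x_i\sim x_l\sim y}\omega_i\omega_l\Sigma_{il}\ \ge\ 2\sum_{x_i\sim y}\omega_ie^{-r_i}-\sum_{x_i\sim x_l}\omega_i\omega_l\Sigma_{il}. \tag{11}$$

The inequality holds because each other cell adds a variance to the last sum.

By (2), the expectation of that sum is ωᵀΣ′ω, where Σ′ is obtained from Σ by replacing $e^{-r}$ with $e^{-(1+\eta)r}$. The planar Fourier transform of $e^{-\alpha|x|}$ is $2\pi\alpha(\alpha^2+|\xi|^2)^{-3/2}$, so Σ′ ⪯ (1+η)Σ. Using $1-e^{-\eta r}\le\eta r$, the expectation of the right side of (11) is at least

$$(1-\eta)\,\delta(y)-2\eta\sum_i|\omega_i|\,r_ie^{-r_i}.$$

Now integrate over D. By (9), F_D(T) ≤ |T|φ₀. The function $|y|e^{-|y|}$ has squared norm 3π/4 = (3/2)‖ρ‖². So, by Cauchy–Schwarz and (10), each term $|\omega_i|r_ie^{-r_i}$ integrates to at most √(3/2) φ₀. We obtain

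$$\mathbb E\,g(W^*)\ge F_D(T)-(1+\sqrt6)\,\eta|T|\varphi_0 .$$

*Limiting the number of workers per cell.* Remove from W\* all workers in cells that contain more than m of them. In such a cell the loss in g is at most the cell's area, which we charge equally to the removed workers. By (2), the cell of a fixed point has expected area 2π/η². The expected loss is therefore at most

$$|W^*|\,\frac{2\pi}{\eta^2m}\le\eta|W^*|\varphi_0 .$$

CKA considers the remaining set. Since 2 + √6 < 5,

$$\mathbb E\max_p g(W_p)\ge F_D(T)-5\eta|T|\varphi_0 .$$

*Drawing the price.* Given the lines, let H ≤ ln|P| be the entropy of the price distribution. Then

$$\frac{\epsilon}{\varphi_0}\,\mathbb E_p\,g(W_p)+H=\ln\sum_p e^{\epsilon g(W_p)/\varphi_0}\ge\frac{\epsilon}{\varphi_0}\max_p g(W_p).$$

So this step loses at most φ₀ ln|P|/ε.

Finally, F_D(S ∪ W) ≥ g(W), because using more measurements cannot increase K-var. Subtracting F_D(S) completes the proof. ■

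The guarantee is additive. It is informative when the members of W\* contribute, on average, a non-negligible fraction of φ₀. For comparison, put k = ⌊B/min P⌋. The loss term in [1, Theorem 5], with the sensitivity bound used there, exceeds 6kφ/(eε). For ε ≤ 2 this is more than kφ, which bounds the entire optimum under that paper's assumptions.

**Theorem 4.** *CKA is budget feasible and individually rational. A false bid gives a worker at most $e^\epsilon$ times his truthful expected utility. For fixed η and τ, the expected running time is polynomial in n, |S|, |P| and the diameter of D, counting each integral of ρ(y−xᵢ)ρ(y−xₗ) over a polygon as one operation.*

*Proof:* The first two properties follow from the feasibility of W_p.

Fix the lines and the other bids, and let worker i have cost cᵢ. Let I_p indicate whether he is selected at price p when eligible. This does not depend on his bid. At price p, truthful bidding gives utility max(p−cᵢ, 0)·I_p. This is nonnegative and at least the utility of any other bid at that price. Theorem 2 then gives the factor $e^\epsilon$.

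The number of lines meeting D is Poisson with mean O(η diam D), and the number of cells is at most quadratic in it. For each price and cell, enumerate the eligible sets of at most m workers and record the best set of each size. A dynamic program over the cells, with the number of hired workers as its state, then finds W_p. ■

## V. Counterexamples

This section shows what fails outside Theorem 1. We first consider the calibration of DPS, which samples prices with weights exp(εf(W_p)/(2Δf)) and uses the bound Δf = (⌊B/min P⌋/e + 1)φ.

**Theorem 5.** *Let $\rho(x)=e^{-|x|}$ on the plane and τ = 0. For all ε, ε′ > 0, there is an instance with two dedicated sensors and two workers on which DPS, run with privacy budget ε and this Δf, is not ε′-differentially private.*

*Proof:* Fix D with the origin in its interior, and let h → 0. Put the dedicated sensors at (±h, 0) and the workers at x_± = (0, ±t), where $t=h^{3/2}$. Each worker is at distance r = h + O(h²) from both sensors, and r ≥ h.

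In predicting either worker's measurement, each dedicated sensor has weight

$$w=\frac{e^{-r}}{1+e^{-2h}}=\frac12+O(h^2).$$

The residual variance is $v=1-2we^{-r}\ge\tanh h$. The Fourier transform of the function χ in (4) satisfies

$$|\hat\chi(\xi)|=\hat\rho(\xi)\,\bigl|e^{\mp it\xi_2}-2w\cos h\xi_1\bigr|\le\hat\rho(\xi)\bigl(t|\xi|+|h\xi|^{3/2}+O(h^2)\bigr),$$

where we used $1-\cos u\le|u|^{3/2}$. Since $\hat\rho(\xi)^2(1+|\xi|)^3$ is integrable, ‖χ‖² = O(h³). Hence φ = O(h²). Also φ > 0, because χ is continuous and nonzero at the worker's location.

By symmetry, Z(x₊) − Z(x₋) is uncorrelated with both dedicated measurements. Its variance is at most 4t. The value of the two workers together therefore satisfies

$$f(\{+,-\})\ge\frac1{4t}\int_D\bigl(\rho(y-x_+)-\rho(y-x_-)\bigr)^2dy=\Omega(t),$$

by Fatou's lemma applied to the difference quotients. Thus $f(\{+,-\})/\varphi=\Omega(h^{-1/2})$.

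Take P = {1,2} and B = 2, so that Δf = (2/e+1)φ. Under bids (1,2), both scores lie in [0,φ], and price 2 has probability at least $1/(1+e^{\epsilon/2})$. Under bids (1,1), price 1 has score f({+,−}) and price 2 has score φ. The probability of price 2 then tends to zero with h. ■

The next theorem shows that φ₀ is not a bound for all covariances, even up to a constant factor.

**Theorem 6.** *Let τ = 0. The ratio $(F_{\mathbb R^d}(T\cup\{j\})-F_{\mathbb R^d}(T))/\varphi_0$ is unbounded*

*(i) over smooth, integrable, isotropic covariances on the plane, even with |T| = 4;*

*(ii) for the exponential covariance, as the dimension grows.*

*Proof:* By (5), the ratio is aᵀRa/v. In each case we let R tend to **11**ᵀ while C tends to a positive definite limit. The ratio then tends to the value, at that limit, of

$$L(C)=\frac{(\mathbf 1^{\mathsf T}a)^2}{v}=\mathbf 1^{\mathsf T}C^{-1}\mathbf 1-\mathbf 1^{\mathsf T}C_T^{-1}\mathbf 1 .$$

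Here C_T is the submatrix on T, and the second equality follows from block inversion. Put xⱼ = 0.

(i) Place T at (±h,0) and (0,±h), with h small. For β ∈ (0,1) and α > 0, take

$$\rho(x)=(1-\beta)\,\mathsf J_0(|x|)\,e^{-\beta|x|^2}+\beta e^{-\alpha|x|^2}.$$

As α → 0, the quantity α(ρ∗ρ)(x) tends to β²π/2 for every x. So R → **11**ᵀ. The limit C of the correlation matrices is positive definite because the first summand is strictly positive definite.

The rows of C_T have equal sums, which are at least 1. Hence $\mathbf 1^{\mathsf T}C_T^{-1}\mathbf 1\le4$. Let u have entry 1 − h²/4 at j and −1/4 on T. By Cauchy–Schwarz,

$$\mathbf 1^{\mathsf T}C^{-1}\mathbf 1\ge\frac{(\mathbf 1^{\mathsf T}u)^2}{u^{\mathsf T}Cu}=\frac{h^4}{16\,u^{\mathsf T}Cu}.$$

As β → 0, the form uᵀCu tends to the average over the circle |ξ| = 1 of

$$\Bigl(1-\frac{h^2}4-\frac{\cos h\xi_1+\cos h\xi_2}2\Bigr)^2=O(h^8).$$

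So L(C) = Ω(h⁻⁴) when β is small enough in terms of h.

(ii) Place T at N mutually orthogonal vectors of length t, and let d → ∞. The matrix C stays fixed. We have $M_\mu(r)=\mathbb E\,e^{-r^2/(4U)}$ with U Gamma of shape μ and scale 1, so (7) gives R → **11**ᵀ. The weights used to predict Yⱼ sum to

$$\frac{Ne^{-t}}{1+(N-1)e^{-\sqrt2\,t}},$$

which tends to $e^{(\sqrt2-1)t}$ as N → ∞. Since v ≤ 1, the quantity L(C) is unbounded. ■

## VI. Related Work

Diminishing returns for variance reduction have mostly been studied through submodularity. Das and Kempe [3] proved it in the absence of conditional suppressors. It also holds for Gaussian models whose precision matrix is an M-matrix, as in Friedland and Gaubert [14] and Ma *et al.* [15]. That theory covers the noiseless exponential model on the line, but the example in Theorem 5 shows that submodularity fails for this model in the plane. Other failures appear in [4], [5]. Chamon *et al.* [16] obtained approximate supermodularity with constants that depend on the noise regime. Jakkala *et al.* [17] work with a submodular coverage surrogate.

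The general design-free bound on a marginal value that we know is the elementary spectral one, sup ρ̂. For the noiseless planar exponential model it equals 4φ₀. To our knowledge, the sharp inequalities (9) and (10) are new in dimensions two and three.

Kriging weights are the Lagrange functions of kernel interpolation. De Marchi and Schaback [18] and Hangelbroek *et al.* [19] bounded them in terms of the spacing and uniformity of the design. Such bounds are stronger than (10) for dense, evenly spread designs, but they deteriorate when sensors cluster. The bound in (10) holds for every design, which matters when bids determine the locations.

Ying *et al.* [20] designed an incentive mechanism for Kriging-based radio mapping, and Hu and Zhang [1] added bid privacy. CKA keeps the single-price structure of [1] and its use of the exponential mechanism [2]. Horel *et al.* [21] treated budget-feasible experimental design with a log-determinant objective, which is submodular. Work on the sensitivity [22] and privacy [23] of submodular maximization also assumes that property. The comparison of Σ′ with Σ in Theorem 3 follows the idea of covariance tapering [24].

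## VII. Conclusion

For known-mean Kriging with a Matérn covariance satisfying ν + d/2 ≤ 2, no measurement is worth more than an isolated one, although submodularity can fail. For the exponential covariance with d ≤ 3, its value is further bounded in proportion to its unexplained variance. In the plane, these inequalities give a price-private auction whose sensitivity does not grow with the budget. We leave open smoother planar Matérn fields, the first dimension in which the exponential model violates (9), and Kriging with an unknown mean.
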